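# Oracles useless for compression are almost useless for prediction with mixable losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can an oracle lower the predictive complexity of a binary sequence if it hardly lowers the Kolmogorov complexity of any object? For sequences that are predictable in V'yugin's sense the question is easy. We give a bound that holds for all sequences and every computable perfectly mixable loss function. If an oracle saves at most $\Delta$ bits on each object that it describes in $7n$ bits, where $1\le\Delta\le n/4$, then it lowers the predictive complexity of each sequence of length $n$ by $O(n\log\log m/\log m)$, where $m=n/\Delta$. For prediction with side information under the square loss, the log loss and similar losses, this is optimal up to the factor $\log\log m$ when $\Delta\ge\log n$. We deduce that the oracles saving only $o(n)$ loss are the same for all non-trivial games of our class: they are the oracles that are low for dimension.

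## 1 Introduction

Prediction and compression are often regarded as the same task. For the log loss this is a theorem. For other loss functions the limit of on-line prediction is the predictive complexity $KG(x)$ of Vovk and Watkins [13], and its relation to the Kolmogorov complexity $K(x)$ is much less clear. We study the following form of the question. A predictor is given access to an external source of knowledge, an oracle. If the oracle is of little use in compressing anything, can it still be of great use in predicting some sequence?

The known inequalities between $KG(x)$ and $K(x)$, due to Kalnishkan [4] and to Vyugin and V'yugin [15], do not settle this, because they leave a gap linear in the length $n$. For example, a sequence with $K(x)\approx n/2$ can have square-loss complexity about $0.125n$ or about $0.098n$. Nies's theory of oracles that are low for $K$ [10] concerns descriptions and randomness, which correspond to the log loss.

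V'yugin [14] proved that for most sequences predictive complexity is nearly attained by a strategy with a short program. This answers our question for those sequences, since one can compress the strategy. The difficulty lies in the non-predictable sequences, whose predictive complexity is reached only after very many revisions of the strategy.

We prove that the answer is negative for all sequences and all computable perfectly mixable losses: a linear gain in prediction requires a linear gain in the compression of some object. The rate of exchange is very different from that for predictable sequences. In prediction with side information, a gain of $\varepsilon n$ in square loss can be obtained from a compression gain of only $2^{-\Omega(1/\varepsilon)}n$ bits. We show that $2^{-O(\varepsilon^{-1}\log(1/\varepsilon))}n$ bits are necessary.

Sections 2 and 3 give the definitions and treat predictable sequences. Section 4 states the lower bounds, and Section 5 the upper bounds, which are the main results. The proofs are in Section 6 and the Appendix.

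## 2 Predictive complexity

We write $l(x)$ for the length of a binary sequence $x$, $x^i$ for its prefix of length $i$, and $\Box$ for the empty sequence. Logarithms are binary.

A *game* is given by a loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty]$. Throughout the paper we assume the following.

- ⋄ The function $e^{-\lambda}$ is computable, and some prediction $p$ has finite loss $\lambda(j,p)$ for both outcomes $j$.
- ⋄ The game is *perfectly mixable*: for some $\eta>0$, the set of nonnegative pairs dominated by a pair $(e^{-\eta\lambda(0,p)},e^{-\eta\lambda(1,p)})$ is convex.

The log loss and the square loss $(j-p)^2$ are examples. The *entropy* of the game is
$$H(\rho)=\inf_p\big(\rho\lambda(1,p)+(1-\rho)\lambda(0,p)\big),$$
where $p$ ranges over predictions with finite losses. It is concave and continuous on $[0,1]$. The game is *non-trivial* if $H$ is not affine.

A strategy $S$ predicts each bit from the preceding bits, and $\mathrm{Loss}_S(x)$ is its total loss on $x$. In the *plain protocol* every bit is charged. In the *protocol with side information* only the bits at even positions are charged, so the odd bits play the role of objects and the even bits are their labels (cf. [3], [12]). Statements that name no protocol hold for both.

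A *superloss process* is a function $L$ with values in $[0,\infty]$ such that $L(\Box)=0$ and for each $v$ there is a $p$ with
$$L(vj)\ge L(v)+\lambda(j,p),\qquad j=0,1.$$
At an uncharged position $\lambda$ is replaced by $0$. Predictive complexity $KG$ is a mixture of all superloss processes that are semicomputable from above [13], [5].

We apply this construction with one and the same algorithm to every oracle $Z$. It gives a superloss process $KG^Z$, semicomputable from above uniformly in $Z$, such that
$$KG^Z(x)\le L(x)+O(l(e)+1) \tag{1}$$
whenever the program $e$ with oracle $Z$ semicomputes a superloss process $L$ from above. The function $KG^Z$ does not decrease along a sequence, and $KG^Z(x)=O(l(x))$. Constants in $O(\cdot)$ depend on the game, and not on the oracles unless these are fixed.

For a finite sequence $\tau$, let $KG^\tau(x)$ be the best upper bound produced in $l(\tau)$ steps with all queries answered by $\tau$, or $\infty$ if there is none.

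Let $E$ be a set of sequences of equal length. We denote by $V(E|v)$ the least loss that a strategy can guarantee, on the positions after $v$, for all elements of $E$ extending $v$. The strategy need not be computable. Put $V(E)=V(E|\Box)$. We have $V(E|v)=0$ for $v\in E$, and for proper prefixes of elements of $E$,
$$V(E|v)=\min_p\max_j\big(\lambda(j,p)+V(E|vj)\big). \tag{2}$$
Here $j$ ranges over the bits for which $vj$ has an extension in $E$. Thus $V(E|v)$ is computable from a list of $E$.

**Proposition 1** *For every oracle $Z$ the following hold.*

- ⋄ *(i) If all elements of $E$ extend $v$, then $V(E|v)\le\max_{y\in E}KG^Z(y)-KG^Z(v)$.*
- ⋄ *(ii) If a program $e$ with oracle $Z$ enumerates $E\subseteq\{0,1\}^n$, $n\ge2$, then $KG^Z(y)\le V(E)+O(l(e)+\log n)$ for all $y\in E$.*

The routine proof is in Section A.1.

## 3 Oracles and compression

Let $K^Z$ be prefix complexity relative to $Z$, defined by a fixed universal oracle machine. Finite conditions are treated as oracles, so that $K(u|s)=K^s(u)$ and $K^Z(u|s)=K^{Z\oplus s}(u)$. We write $KG(x|s)$ and $KG^Z(x|s)$ in the same sense. We use the Levin–Gács identities (see [9]), which hold uniformly relative to any oracle:
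$$K(u,v)=K(u)+K(v|u,K(u))+O(1),\qquad K(u,K(u))=K(u)+O(1). \tag{3}$$

We say that $A$ *saves at most $\Delta$ bits at level $k$* if
$$K(u)\le K^A(u)+\Delta\quad\text{for all }u\text{ with }K^A(u)\le k.$$
This condition concerns all objects $u$, of any length, and not only the sequence being predicted.

An oracle is *low for $K$* if one $\Delta$ serves for all levels. It is *low for dimension* if it changes the effective dimension $\liminf K(\omega^n)/n$ of no infinite sequence $\omega$. Lempp, Miller, Ng, Turetsky and Weber [8] proved that there are continuum many such oracles. They also proved that each of the following is equivalent to lowness for dimension:

- ⋄ $K^A(u)/K(u)\to1$ as $l(u)\to\infty$;
- ⋄ $\liminf K^A(\omega^n)/n=1$ for every Martin-Löf random $\omega$.

Following [14], call $x$ *$(\alpha,\gamma)$-predictable relative to $A$* if some $A$-computable strategy $S$ has $K^A(S)\le\alpha$ and $\mathrm{Loss}_S(x)\le KG^A(x)+\gamma$.

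**Proposition 2** *Let $A$ save at most $\Delta$ bits at level $7n$. If $x$ has length $n\ge2$ and is $(\alpha,\gamma)$-predictable relative to $A$, where $\alpha,\gamma\le n$, then*
$$KG(x)-KG^A(x)\le\gamma+O(\alpha+\Delta+\log n).$$

*Proof.* We may assume that $n$ is large. Let $k=\lceil\mathrm{Loss}_S(x)\rceil$. From $S$, $n$ and $k$, the oracle computes a list $E$ that contains all $y\in\{0,1\}^n$ with $\mathrm{Loss}_S(y)\le k$ and none with loss above $k+1$. Hence $K(E)\le\alpha+\Delta+O(\log n)$. Apply Proposition 1(ii). $\square$

In the plain protocol, Theorem 2 of [14] relativized to $A$ shows that one can take $\alpha=O(\log n)$ and $\gamma=1$, except on a set whose a priori semimeasure relative to $A$ is at most $1/n$. On most sequences, therefore, the gain in prediction is $O(\Delta+\log n)$.

## 4 Prediction with little compression

On the remaining sequences the gain can be far larger. We consider two cases.

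- ⋄ (a) The protocol has side information, $\lambda(0,0)=\lambda(1,1)=0$, and $b=\min_p\max_j\lambda(j,p)>0$. This includes the square loss and the log loss.
- ⋄ (b) The protocol is plain and the loss is the square loss.

**Theorem 1** *In each of these cases there is a constant $c>0$ with the following properties.*

- ⋄ *(i) Let $n$ be sufficiently large, $\log n\le\Delta\le n/4$ and $m=n/\Delta$. There are an oracle $A$ saving at most $\Delta$ bits at every level and a sequence $x$ of length $n$ such that $KG(x)-KG^A(x)$ is at least $cn/\log m$ in case (a), and at least $cn/\sqrt m$ in case (b).*
- ⋄ *(ii) There is an enumerable set $A$, low for $K$, such that for all sufficiently large $n$ some $x$ of length $n$ has $KG(x)-KG^A(x)$ at least $cn/\log n$ in case (a), and at least $c\sqrt n/\log n$ in case (b).*

In case (a) the proof gives $KG^A(x)=O(\log n)$. So the oracle in (ii) makes the labels almost perfectly predictable, although it shortens no description by more than a constant.

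## 5 A linear gain in prediction requires compression

We first compare two arbitrary oracles whose Kolmogorov complexities are very close.

**Theorem 2** *For every game there is a constant $c$ with the following property. Let $n\ge4$, and let $|K^A(u)-K^B(u)|\le\Delta$ whenever $K^A(u)\le5n$. Then for all $x$ of length $n$,*
$$KG^B(x)\le KG^A(x)+cn\,\frac{\Delta+\log\log n}{\log n}. \tag{4}$$
*If in addition $A$ has the form $A'\oplus B$ and $\Delta\le\frac1{10}\log n$, the term $\Delta$ in (4) can be omitted.*

Thus the function $K^A$, known to within a constant, determines $KG^A$ on all sequences to within $O(n\log\log n/\log n)$. Kjos-Hanssen, Miller and Solomon [6] proved that $K^A=K^B+O(1)$ whenever $A$ and $B$ have the same Martin-Löf random sequences. So the class of random sequences also determines predictive complexity with this accuracy.

Theorem 2 says nothing once $\Delta$ exceeds a small multiple of $\log n$. Our main result compares an oracle with no oracle and covers the whole range of $\Delta$.

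**Theorem 3** *For every game there is a constant $c$ with the following property. Let $\Delta$ be an integer with $1\le\Delta\le n/4$, and put $m=n/\Delta$. If $A$ saves at most $\Delta$ bits at level $7n$, then for all $x$ of length $n$,*
$$KG(x)-KG^A(x)\le cn\,\frac{\log\log m}{\log m}. \tag{5}$$

Call $A$ *useless* for a game and a protocol if $\max_{l(x)=n}|KG(x)-KG^A(x)|=o(n)$.

**Corollary 1** *The following are equivalent:*

- ⋄ *(i) $A$ is low for dimension;*
- ⋄ *(ii) $A$ is useless for every game, in both protocols;*
- ⋄ *(iii) $A$ is useless for some non-trivial game in the plain protocol.*

In case (a), Theorem 1 shows that (5) is optimal up to the factor $\log\log m$ for $\Delta\ge\log n$. It also shows that (4) with a sufficiently large constant $\Delta$ is optimal up to the factor $\log\log n$. We do not know whether these factors are needed. For the square loss in the plain protocol a wider gap remains, between $n/\sqrt m$ and (5).

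## 6 Proofs

### 6.1 Proof of Theorem 1

We present sequences one by one, each time waiting until the predictive complexity of the current sequence is found to be small. Some sequences are later withdrawn, and the oracle records which. We withdraw only when little weight of oracle computations is destroyed. This way of keeping an oracle low follows the cost method of Kučera and Terwijn [7] and Nies [10].

*Parameters.* We use integers $d$, $q$ and $Q\ge20q$, and put $\sigma=10q/Q$. We also use a number $\beta$ and $2Q$ *tags* of equal length.

In case (a), $q=1$ and $\beta=b$. The $j$th tag is $z_10z_20\dots0z_k$, where $k=\lceil\log 2Q\rceil$ and $z_1\dots z_k$ is the binary notation of $j-1$.

In case (b), $\beta=9/8$ and the $j$th tag is $0^{j-1}10^{2Q-j}$. The numbers $y_1=0$, $y_{i+1}=((1+y_i)/2)^2$ increase to $1$, and we fix $q$ with $y_q\ge7/8$.

*The process.* Time is divided into stages, and each stage receives a nonnegative weight, defined later. A *process* is a run of $P(\Box,d,3)$, where the call $P(v,h,\theta)$ with *quota* $\theta$ acts as follows.

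- ⋄ If $h=0$, it *presents* $v$ and waits, for at least one stage, until $KG(v)<\beta d$ is confirmed. Then it *succeeds*.
- ⋄ If $h>0$, it works in rounds, each with a new tag $z$. It makes the *first subcall* $P(vz0,h-1,\theta/Q)$. If this succeeds, it *cancels* all stages of that subcall and makes the *second subcall* $P(vz1,h-1,\theta/(4q))$. If this also succeeds, the round is successful. If either subcall is interrupted, the next round starts. The call succeeds after $q$ successful rounds.

For a call, let $W$ be the total weight of its stages so far, and $U$ the weight of those not cancelled. At each stage, once the weight is assigned, we check whether some running call has $U\ge\theta$. If so, the outermost such call is *interrupted*, and its subcalls stop with it. Otherwise the waiting call of height $0$ may succeed. Control then passes at once to the next call of height $0$, if one is due.

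We claim that a call of height $h$ needs at most $2Q$ tags and that, until it ends,
$$W\le(1+\sigma)^h(U+\sigma\theta). \tag{6}$$
For $h=0$ we have $W=U$. For $h>0$, let $W_i,U_i,\theta_i$ refer to the subcalls, each taken at its end or at the present moment. Call a subcall *failed* if it was interrupted and its parent went on.

A failed subcall has $U_i\ge\theta_i$, and the parent does not cancel its stages. So the quotas of the failed subcalls sum to at most $U$, and also to less than $\theta$. Hence there are fewer than $Q$ failed subcalls and at most $Q+q$ rounds.

Fewer than $4q$ second subcalls fail, and at most $q$ do not fail. Therefore at most $5q$ first subcalls do not fail. Each cancelled one has $U_i<\theta/Q$. It follows that
$$\sum_i U_i\le U+\frac{\sigma\theta}{2},\qquad \sum_i\theta_i\le U+\frac{5q\theta}{Q}+\frac\theta4\le U+\frac\theta2 .$$
Thus $\sum_i(U_i+\sigma\theta_i)\le(1+\sigma)(U+\sigma\theta)$. Since $W=\sum_i W_i$, (6) follows by induction.

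*The process cannot succeed.* We show by induction that the set $F$ presented during a successful call $P(v,h,\theta)$ has $V(F|v)\ge\beta h$. For the tag $z$ of a successful round, (2) gives
$$V(F|vz)\ge\beta(h-1)+b,$$
where $b=1/4$ for the square loss. This settles case (a).

In case (b) there are $q$ such tags, which leave the sequence of zeros at different positions. Go through these positions backwards, using
$$\min_p\max\{p^2+y_i,\,(1-p)^2\}=y_{i+1}.$$
We get $V(F|v)\ge\beta(h-1)+1/4+y_q\ge\beta h$.

If the process succeeded, all elements of $F$ would have $KG<\beta d$, while $V(F)\ge\beta d$. This contradicts Proposition 1(i). A process makes finitely many calls. So if it is never interrupted, it waits forever at a sequence $x$ with $KG(x)\ge\beta d$.

*The oracle and the weights.* We run one process, or several numbered processes with common stages. When process number $k$ cancels stage $s$, we put into $A$ a code of $(k,s)$, chosen to be at least $s$. Each process computes $U$ from its own cancellations only.

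At stage $s$, consider the programs $p$ on which the universal machine with the current oracle halts within $s$ steps, querying only numbers below $s$. We *register* each such computation, with weight $2^{-l(p)}$, unless $p$ already has a live registration. A registration is *live* until some process cancels its stage. The weight of a stage is the total weight registered at it.

A cancellation covers all stages from some point up to the present. Therefore every live computation is valid for the current oracle, and the total live weight is at most $1$. Every halting computation with the final oracle is registered at least once. If the total weight of all stages is at most $2^w$, where $w$ is an integer computable from the parameters, the coding theorem gives
$$K(u)\le K^A(u)+w+O(\text{length of a description of the parameters}). \tag{7}$$

With oracle $A$ we can enumerate the set $E$ of sequences that a given process presents in calls whose stages it never cancels. This set contains $x$. After a prefix ending in a tag, at most one bit leads to an element of $E$, so that bit can be predicted without loss. Predicting $0$ inside the tags gives $V(E)=0$ in case (a) and $V(E)\le d$ in case (b).

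Padding with zeros to a greater length $n$ preserves these bounds and does not decrease $KG(x)$. By Proposition 1(ii), an uninterrupted process therefore yields
$$KG(x)-KG^A(x)\ge\Omega(d)-O(\log n). \tag{8}$$
The length before padding is $\Theta(d\log Q)$ in case (a) and $\Theta(dQ)$ in case (b).

*Part (i).* Run one process. Let $Q$ be the least power of two that is at least $20qm$ in case (a), or at least $20q\sqrt m$ in case (b). Let $d$ be the largest power of two for which the presented sequences have length at most $n$. In both cases $\sigma d\le\Delta/2$.

The outermost call has $U\le1$, so it is never interrupted. By (6) the total weight is at most $3e^{\sigma d}$. The parameters take $O(\log\log n)$ bits. So (7) gives $K\le K^A+\Delta$ for large $n$, and (8) gives the required gain.

*Part (ii).* For each $k\ge k_0$, start at stage $k$ a process with $d=2^k$ and $Q=k^22^k$. Then $\sigma d=10q/k^2$. Let $W^*$ be the total weight of the stages so far. By (6), process $k$ has cancelled weight $O(k^{-2})(W^*+1)$.

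For large $k_0$ we obtain $W^*\le1+(W^*+1)/4$, and so $W^*<2$. No process is interrupted, and $A$ is low for $K$ by (7). Given $n$, apply (8) to the last process whose sequences have length at most $n$. $\square$

### 6.2 Proof of Theorem 2

We shall often use the following consequence of the concavity of the logarithm. A list of at most $R$ integers, whose first term and total variation are $O(n)$, can be coded by its differences in $O(R\log(2+n/R))$ bits.

Since $KG^B(x)=O(n)$, we may assume that $n$ is large and $\Delta\le\frac1{10}\log n$. We construct a $B$-enumerable set $E\ni x$ that has a short program and has $V(E)$ close to $KG^A(x)$.

As in [14], time is measured by the growth of a semicomputable real. Oracle $B$ can enumerate a small tree of candidates for prefixes of $A$, and it tries to follow the true branch, as in Chaitin's argument [2]. The main point is that long false branches rarely start near the end of the true one. We cut $x$ into $O(n/\log n)$ segments. Within a segment $B$ follows $A$ without error, and between segments the data already seen move it forward along the true branch.

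*The tree.* Let $\Omega^A$ be the halting probability of the universal machine with oracle $A$. Let $\Omega(\tau)$ be the weight of the programs that halt within $l(\tau)$ steps with all queries answered by $\tau$.

Let $\nu$ be the power of two with $2n\le\nu<4n$. It has a description of $O(\log\log n)$ bits. Let $N<2^\nu$ be the largest integer with $N2^{-\nu}<\Omega^A$. For $0\le j\le N$, let $\tau_j$ be the shortest prefix of $A$ with $\Omega(\tau_j)\ge j2^{-\nu}$.

Every program shorter than $\nu$ that halts with oracle $A$ is counted in $\Omega(\tau_N)$. So from $N$, $\nu$ and $A$ we can find an object with $K^A\ge\nu$, and
$$K^A(N)\ge\nu-O(\log\log n). \tag{9}$$

A *node* of height $j$ is a pair $(j,\tau)$ such that $\Omega(\tau)\ge j2^{-\nu}$ and no proper prefix of $\tau$ has this property. For $j>0$, its parent is the unique node $(j-1,\tau')$ with $\tau'\subseteq\tau$. The nodes $(j,\tau_j)$, $j\le N$, are called *true*. They have $K^A\le\nu+O(\log\log n)$, and hence $K^B\le\nu+\delta$ for an integer $\delta=\Delta+O(\log\log n)$.

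Let $T$ consist of the nodes which, together with all their ancestors, have $K^B\le\nu+\delta$. This tree is $B$-enumerable, contains all true nodes, and has at most $2^{\nu+\delta}$ elements.

A node is an *$h$-fork* if it has descendants in $T$ at distance $h$ through two different children. Put $t=\lfloor\frac14\log n\rfloor$. An integer $\kappa\ge0$ is *bad for* an integer $N'$ if $T$ has a $2^\kappa$-fork with height in $(N'-2^{\kappa+t+1},N']$.

**Lemma 1** *At most $\sqrt n$ integers are bad for $N$.*

*Proof.* Let $h(w)$ be the largest $h$ for which $w$ is an $h$-fork, or $0$ if there is none. Join each non-leaf node to one child with a deepest subtree. This splits $T$ into disjoint paths. If $h(w)>0$, one of these paths starts at a child of $w$ and has $h(w)$ nodes. Hence $\sum_w h(w)\le|T|$.

The number of pairs $(\kappa,N')$ with $\kappa$ bad for $N'$ is therefore at most
$$\sum_w\ \sum_{\kappa:\,2^\kappa\le h(w)}2^{\kappa+t+1}\le2^{t+2}|T|.$$
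Let $g=\lfloor\frac12\log n\rfloor$. There are at most $2^{\nu+\delta+t+2-g}$ numbers $N'$ with more than $2^g$ bad integers. They can be enumerated from $B$ and the parameters $\nu,\delta,t,g$, which take $O(\log\log n)$ bits. If $N$ were among them, then
$$K^A(N)\le K^B(N)+\Delta\le\nu+2\Delta+t-g+O(\log\log n)\le\nu-\tfrac1{20}\log n+O(\log\log n).$$
This contradicts (9). $\square$

*The segments.* For $0\le i\le n$ put $a_i=\lfloor KG^A(x^i)\rfloor+1$, and put $a_{n+1}=a_n$. These numbers do not decrease and are $O(n)$.

The shortest prefix $\tau$ of $A$ with $KG^\tau(x^i)<a_i$ has $K^A(\tau)\le n+O(\log n)$. It cannot extend $\tau_{N-1}$, for then $\Omega(\tau)$ would determine $N$ up to $O(1)$, contrary to (9). So there is a least $j_i<N$ with $KG^{\tau_{j_i}}(x^i)<a_i$. Put $k_i=\lfloor\log(N-j_i)\rfloor$.

Start with $i_0=0$. Given $i_r$, put $\kappa_r=\max\{k_{i_r}-t,0\}$, and let $i_{r+1}$ be the least $i\in(i_r,n]$ with $k_i<\kappa_r$. If there is none, put $R=r+1$ and $i_R=n+1$, and stop. The numbers $\kappa_r$ strictly decrease, and $R\le\nu/t+1=O(n/\log n)$. Moreover,
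$$j_{i_r}>N-2^{\kappa_r+t+1},\qquad j_i\le N-2^{\kappa_r}\quad\text{for }i_r\le i<i_{r+1}. \tag{10}$$

Call $r$ *bad* if $\kappa_r$ is bad for $N$, and *good* otherwise. For good $r$, let $w_r$ be the true node of height $j_{i_r}$. For bad $r$, let $w_r$ be the highest true node whose height has the form $j_{i_r}+z2^{\kappa_r}$ with integer $z$. By (10), $0\le z<2^{t+1}$.

The *walk* for segment $r$ is the following $B$-computable procedure, started at $w_r$. It waits until a descendant of the current node at distance $2^{\kappa_r}$ appears in $T$, moves one step towards that descendant, and repeats.

The walk visits a true node of height at least $N-2^{\kappa_r}$. For bad $r$ it starts at one. For good $r$, suppose it is at a true node of height at most $N-2^{\kappa_r}$. This node has a true descendant at distance $2^{\kappa_r}$, and by (10) it is not a $2^{\kappa_r}$-fork. So the walk moves to the true child.

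*Recovering the starting nodes from the data.* Put
$$u_{-1}=\nu,\qquad f_r=(u_{r-1},x^{i_r},a_{i_r}),\qquad u_r=(f_r,w_r).$$
With oracle $A$, the node $w_r$ is computable from $f_r$ and $\epsilon_r$ extra bits, where $\epsilon_r=O(1)$ for good $r$ and $\epsilon_r=O(\log n)$ for bad $r$. By Lemma 1,
$$\sum_r\epsilon_r=O(R+\sqrt n\log n).$$
Each of these objects is described, relative to $A$, by $x$, the lists $(i_r)$ and $(a_{i_r})$, the extra bits, and its index. So each has $K^A\le n+o(n)\le5n$, and the difference $D=K^B-K^A$ satisfies $|D|\le\Delta$ on all of them.

Let $p_r$ be a shortest $B$-program for $w_r$ given $f_r$ and $K^B(f_r)$. By (3),
$$l(p_r)=K^B(u_r)-K^B(f_r)+O(1)\le D(u_r)-D(f_r)+\epsilon_r+O(1). \tag{11}$$
Thus $\sum_r l(p_r)=O(n(\Delta+1)/\log n)$.

Suppose now that $A=A'\oplus B$. A shortest $A$-program for $u_{r-1}$, together with the integer $D(u_{r-1})$, gives both $u_{r-1}$ and $K^B(u_{r-1})$. After that, oracle $A$ can run a shortest $B$-program for $f_r$ with these conditions. By (3),
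$$K^A(f_r)\le K^A(u_{r-1})+K^B(f_r)-K^B(u_{r-1})+O(\log\log n).$$
This says that $D(f_r)\ge D(u_{r-1})-O(\log\log n)$. The sum of (11) then telescopes, and $\sum_r l(p_r)=O(n\log\log n/\log n)$.

The *advice* consists of $n$, $\delta$, the programs $p_r$, and the four lists $(i_r)$, $(a_{i_r})$, $(\kappa_r)$, $(K^B(f_r))$. The first three lists are monotone. The fourth decreases by at most $O(1)$ at each step, because $f_r$ is part of $f_{r+1}$. So all four have total variation $O(n)$ and take $O(n\log\log n/\log n)$ bits. From the advice, $B$ and $x^{i_r}$, we can compute $f_0,w_0,\dots,f_r,w_r$ in turn.

*The set $E$.* Put $d_r=a_{i_{r+1}}-a_{i_r}+1$. For $v$ of length $i_r$ and a finite $\tau$, let
$$F_r(v,\tau)=\{v'\supseteq v:\ l(v')=i_{r+1}-1,\ KG^\tau(v')<a_{i_{r+1}}\}.$$
A sequence $y$ of length $n$ belongs to $E$ if the following holds for every $r<R$, with $v=y^{i_r}$. The computation of $w_r$, run with $v$ in place of $x^{i_r}$, returns a node, and the walk from this node visits some $(j,\tau)$ such that
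$$y^{i_{r+1}-1}\in F_r(v,\tau),\qquad V(F_r(v,\tau)\,|\,v)<d_r. \tag{12}$$
This set is enumerable from $B$ and the advice.

We have $x\in E$. Indeed, take the true node of height at least $N-2^{\kappa_r}$ visited by the walk. It satisfies the first condition of (12) by (10), and the second by Proposition 1(i).

To bound $V(E)$, fix $r$ and $v$. The sequences $\tau$ visited by the walk extend one another, so the finite sets $F_r(v,\tau)$ form a chain. If any of them satisfy the second condition of (12), take the largest such set and use an optimal strategy for it up to position $i_{r+1}-1$. At each position $i_{r+1}\le n$ use a fixed prediction with finite losses. This gives
$$V(E)\le\sum_r d_r+O(R)\le KG^A(x)+O(R).$$
Proposition 1(ii) now proves both assertions. $\square$

### 6.3 Proof of Theorem 3

We cut $x$ into $\Delta$ blocks and apply Theorem 2 to each block, conditionally on a suitable state. When its hypothesis fails, we add a witness of the failure to the state. Each witness increases the number of bits that $A$ saves on the state, so there are few failures.

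We may assume that $m$ exceeds a large constant. Let $k=2\lfloor m/2\rfloor$. Write $x=y_1\dots y_\Delta y'$, where $l(y_r)=k$ and $l(y')<2\Delta$. Since $k$ is even, the same positions are charged in every block. Put
$$a_r=\lfloor KG^A(y_1\dots y_r)\rfloor,\qquad a_0=0,\qquad b_r=a_r-a_{r-1},$$
and let $y_0=\Box$, $b_0=0$.

*The states.* The initial state is $(\Box,K(\Box))$. To *add* an object $u$ to a state $s$ is to form the state $(s,u,K(s,u))$. By (3), the last component of a state $s$ equals $K(s)+O(1)$. So the new state $s'$ satisfies
$$K(s')=K(s,u)+O(1)=K(s)+K(u|s)+O(1). \tag{13}$$

The *gain* of this addition is $g=K(u|s)-K^A(u|s)\ge-O(1)$. By (13), the number $K(s,u)$ can be recovered from $s$, a shortest $A$-program for $u$ given $s$, the number $g$, and $O(1)$ bits. Since $2\log(2+|g|)\le g/2+O(1)$,
$$K^A(s')\le K^A(s)+K^A(u|s)+g/2+O(1). \tag{14}$$

For $r=1,\dots,\Delta$ we do the following.

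- ⋄ Add $(y_{r-1},b_{r-1})$, and call the resulting state $s_r$.
- ⋄ If some $u$ has $K^A(u|s_r)\le5k$ and $K(u|s_r)-K^A(u|s_r)>\frac1{10}\log k$, add one such $u$ and call block $r$ *exceptional*.

Each addition carries a bit marking its kind, which affects only the $O(1)$ terms.

For the current state $s$, let $\Sigma$ be the sum of the values $K^A(u|\cdot)$ over the additions made so far, and let $G$ be the sum of their gains. There are at most $2\Delta$ additions and $\sum_r b_r=O(n)$. So $\Sigma\le6n+O(\Delta\log m)$ at all times. By (13) and (14),
$$K(s)=\Sigma+G+O(\Delta),\qquad K^A(s)\le\Sigma+G/2+O(\Delta). \tag{15}$$
Hence, whenever $K^A(s)\le7n$, the hypothesis of the theorem gives $G\le c_1\Delta$ for a fixed constant $c_1$.

We check by induction that every state has $K^A(s)\le7n$. Suppose this holds for $s$, and $u$ is added next. Since $\Delta\log m=n(\log m)/m$ and $m$ is large,
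$$K^A(s,u)\le6n+O(\Delta\log m)\le7n.$$
By the hypothesis and (13),
$$\Delta\ge K(s,u)-K^A(s,u)\ge K(s)-K^A(s)+g-O(1)\ge g-O(1).$$
So the new value of $G$ is at most $(c_1+1)\Delta+O(1)$, and (15) gives $K^A(s')\le7n$. This completes the induction.

The final value of $G$ is thus at most $c_1\Delta$. Every gain is at least $-O(1)$, so the positive gains sum to $O(\Delta)$. Therefore there are $O(\Delta/\log m)$ exceptional blocks.

*The loss in a block.* The state $s_r$ determines $y_1\dots y_{r-1}$ and $a_{r-1}$. The set
$$\{y\in\{0,1\}^k:\ KG^A(y_1\dots y_{r-1}y)<a_r+1\}$$
contains $y_r$ and is enumerable from $A$, $s_r$, $k$ and $b_r$. By Proposition 1(i) its value $V$ is at most $b_r+1$. By Proposition 1(ii),
$$KG^A(y_r|s_r)\le b_r+O(\log(k+b_r)).$$

Put $d_r=\lfloor KG(y_r|s_r)\rfloor+1$. Always $d_r=O(k)$. If block $r$ is not exceptional, the second assertion of Theorem 2 applies to the oracles $A\oplus s_r$ and $s_r$ with length $k$. It gives
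$$d_r\le b_r+O(\log(k+b_r))+O(k\log\log k/\log k).$$
Summing over all blocks,
$$\sum_r d_r\le KG^A(x)+O(n\log\log m/\log m). \tag{16}$$

*Joining the blocks.* The advice consists of $n$, $\Delta$, the lists $(a_r)$ and $(d_r)$, the last components of all states, and a bit for each block telling whether it is exceptional. The last components have total variation $O(n)$ by (13) and (15). So these data take $O(\Delta\log m+\log n)$ bits.

For each exceptional block we also supply a shortest oracle-free program for its witness given $s_r$. Such a program has length at most $5k+g$. Their total length is $O(n/\log m+\Delta)$.

From the advice and $y_1\dots y_{r-1}$ we can compute $s_r$ without an oracle. Let $E$ consist of the sequences $z_1\dots z_\Delta z'$ of length $n$, with $l(z_r)=k$, that have the following property: for each $r$, this computation applied to $z_1\dots z_{r-1}$ returns some $s$ with $KG(z_r|s)<d_r$.

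The set $E$ is enumerable from the advice and contains $x$. Applying Proposition 1(i) in each block gives $V(E)\le\sum_r d_r+O(\Delta)$. Proposition 1(ii) and (16) yield (5). $\square$

### 6.4 Proof of Corollary 1

Assume (i). By [8], $K^A(u)/K(u)\to1$, so $A$ saves $o(n)$ bits at level $7n$. Theorem 3 and the inequality $KG^A\le KG+O(1)$ give (ii). Clearly (ii) implies (iii).

For the remaining implication we need two estimates of a familiar kind (cf. [4], [11]). They are proved in Section A.2.

**Lemma 2** *For a non-trivial game in the plain protocol there is $\pi\in(0,1)$ with the following properties. Let $B_n$ be the set of sequences of length $n$ with $\lfloor\pi n\rfloor$ ones.*

- ⋄ *(i) If $x\in B_n$ and $K(x)\ge\log|B_n|-O(\log n)$, then $KG(x)\ge nH(\pi)-O(\log n)$.*
- ⋄ *(ii) For each $\varepsilon>0$ there is $\varepsilon'>0$ such that every nonempty $E\subseteq B_n$ with $|E|\le2^{-\varepsilon n}|B_n|$ has $V(E)\le n(H(\pi)-\varepsilon')+O(1)$.*

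Suppose $A$ is not low for dimension. By [8] there are a Martin-Löf random $\omega$ and $\theta<1$ such that $K^A(\omega^k)\le\theta k$ for infinitely many $k$.

For such a $k$, take the least $n$ with $|B_n|\ge2^k$. Then $n=\Theta(k)$ and $\log|B_n|=k+O(\log n)$. Let $x$ be the element of $B_n$ whose lexicographic index has binary notation $\omega^k$. Lemma 2(i) gives $KG(x)\ge nH(\pi)-O(\log n)$.

The elements of $B_n$ whose $k$-bit indices have $K^A\le\lceil\theta k\rceil$ form a set that contains $x$ and has $O(2^{\theta k})$ elements. It is $A$-enumerable by a program of length $O(\log n)$. By Lemma 2(ii) and Proposition 1(ii), $KG^A(x)\le nH(\pi)-\Omega(n)$. So $A$ is not useless for this game. $\square$

## A Appendix

### A.1 Proof of Proposition 1

For (i), at each prefix use a prediction witnessing that $KG^Z$ is a superloss process, and sum the inequalities.

For (ii), let $k=\lceil V(E)\rceil=O(n)$. Put $L(\Box)=0$ and $L(v)=k-V(E|v)$ for nonempty prefixes $v$ of elements of $E$. Put $L(v)=\infty$ for all other $v$. By (2), $L$ is a superloss process, and $L=k$ on $E$. The values $V(E|v)$ can only grow as $E$ is enumerated. So $L$ is semicomputable from above given $Z$, $e$, $n$ and $k$. Apply (1). $\square$

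### A.2 Proof of Lemma 2

Since $H$ is not affine, it has uncountably many supporting lines that touch its graph only over $(0,1)$. Only countably many can touch it along a segment. Choose a supporting line $\ell$ that touches at a single point $\pi\in(0,1)$.

Let $P_\pi$ be the Bernoulli measure with parameter $\pi$ on $\{0,1\}^n$. It is uniform on $B_n$, and $P_\pi(B_n)\ge n^{-O(1)}$.

(i) Let $p^*$ attain $H(\pi)$, and let $p$ be any prediction. By mixability, for $0\le s<1$ the $\pi$-mean of
$$-\eta^{-1}\ln\big((1-s)e^{-\eta\lambda(j,p^*)}+se^{-\eta\lambda(j,p)}\big)$$
is at least $H(\pi)$, with equality at $s=0$. Differentiating at $s=0$ shows that the $\pi$-mean of $e^{\eta(\lambda(j,p^*)-\lambda(j,p))}$ is at most $1$. Hence the $P_\pi$-mean of $e^{\eta(\mathrm{Loss}_{p^*}-KG)}$ is at most $1$.

On $B_n$ we have $\mathrm{Loss}_{p^*}=nH(\pi)+O(1)$. So at most $|B_n|\,n^{O(1)}e^{-\eta(nH(\pi)-a)}$ elements of $B_n$ have $KG<a$. They can be enumerated from $n$, $\lfloor\pi n\rfloor$ and the integer $a$. Taking $a=\lfloor KG(x)\rfloor+1$ gives
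$$K(x)\le\log|B_n|-\eta(\log e)\big(nH(\pi)-KG(x)\big)+O(\log n),$$
which proves (i).

(ii) Let $I(\rho)$ be the Kullback–Leibler divergence, in bits, of the Bernoulli law $\rho$ from the Bernoulli law $\pi$. By compactness and the choice of $\ell$, there is $a>0$ such that
$$H(\rho)\le\ell(\rho)-a\big(I(\rho)-\varepsilon/2\big)\quad\text{for all }\rho\in[0,1].$$

Mixability implies that the set of pairs dominating the losses of some prediction is convex. So we may apply the minimax theorem at each step of (2). This gives a probability measure $P$ on $E$ whose conditional probabilities $\rho_i$ of a one satisfy
$$V(E)\le\mathbf E_P\sum_{i=1}^nH(\rho_i).$$
Here $\mathbf E_P\sum_i\rho_i=\lfloor\pi n\rfloor$. Also $\mathbf E_P\sum_iI(\rho_i)$ is the divergence of $P$ from $P_\pi$, which is at least $-\log P_\pi(E)\ge\varepsilon n$. Therefore $V(E)\le nH(\pi)-a\varepsilon n/2+O(1)$. $\square$
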